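# Identifiability of Generalized Canonical Correlation Analysis: A Null Vector Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Canonical Correlation Analysis (GCCA) extracts a subspace shared by several matrix views of the same entities. Sørensen, Kanatsoulis and Sidiropoulos proved that this subspace is identifiable when a certain block matrix and the mixing matrices have full column rank. Their derivation normalizes the model, invokes a formula for the dimension of an intersection of subspaces, and simplifies the resulting ranks. This note gives a proof of a few lines that needs none of these steps. A vector common to all views, once its shared part is subtracted, directly supplies a null vector of the block matrix. Both identifiability theorems follow at full strength, over any field. The same observation gives a converse, exact generic conditions, and a criterion for rank-deficient mixing matrices.

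**Index Terms:** Generalized Canonical Correlation Analysis, Subspace Intersection, Identifiability, Modular Law.

## 1 Introduction

Canonical Correlation Analysis (CCA) finds the components on which two sets of measurements agree [1], and generalized CCA (GCCA) does the same for any number of sets, called views [2]. These methods are used in machine learning [3] and wireless communications [4], [5], among other areas. For example, the signals of cell-edge users reach several base stations, and each station provides one view of them.

The basic theoretical question is whether the subspace returned by (G)CCA is the shared subspace that generated the data. For two views, conditions are given in [4], [6]. The general case is due to Sørensen, Kanatsoulis and Sidiropoulos [7, Theorems 4.1 and 4.2], whose explicit rank condition rests on a formula of Tian [8]. Their result is applied in [5], their model is extended to clustering in [9], and a recent tutorial is [10]. Related decompositions with orthogonal shared and individual parts appear in [11].

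In this note we prove the theorems of [7] directly from the definitions. The proof in [7] computes the dimension of the intersection of the views and compares it with that of the shared subspace. We show instead that each vector of the intersection lies in the shared subspace. The proof occupies Section 3 and the opening of Section 4. The rest of the note contains consequences and a comparison with earlier arguments.

**Notation:** Bold lower and upper case letters stand for vectors and matrices, $[\mathbf a;\mathbf b]$ denotes vertical stacking, and $\mathbf e_i$ is the $i$-th standard basis vector. Theorem and equation numbers quoted from [7] refer to its March 2020 preprint.

## 2 GCCA data model

We work with the model of [7]. There are $N\ge2$ views

$$\mathbf X^{(n)}=\mathbf A^{(n)}\mathbf S^{(n)T},\qquad \mathbf A^{(n)}:=[\mathbf M,\mathbf C^{(n)}],\qquad n=1,\dots,N. \tag{1}$$

Here $\mathbf M\in\mathbb C^{I\times R}$ is the shared factor, $\mathbf C^{(n)}\in\mathbb C^{I\times L_n}$ is the individual factor of view $n$, and $\mathbf S^{(n)}\in\mathbb C^{K_n\times(R+L_n)}$ is its mixing matrix.

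Noiseless GCCA seeks matrices $\mathbf Q^{(n)}$ for which all products $\mathbf X^{(n)}\mathbf Q^{(n)}$ equal one $I\times R$ matrix with orthonormal columns. In other words, it selects an $R$-dimensional subspace of

$$Y:=\bigcap_{n=1}^N\operatorname{range}(\mathbf X^{(n)}).$$

The identifiability statement to be proved is therefore

$$Y=\operatorname{range}(\mathbf M)\quad\text{and}\quad\dim Y=R. \tag{2}$$

The main hypothesis of [7] concerns the matrix

$$\boldsymbol\Gamma^{(N)}=\begin{bmatrix}\mathbf C^{(1)}&-\mathbf A^{(2)}&&\\ \vdots&&\ddots&\\ \mathbf C^{(1)}&&&-\mathbf A^{(N)}\end{bmatrix}.$$

By definition, its null vectors $[\mathbf b;\mathbf q^{(2)};\dots;\mathbf q^{(N)}]$ are the solutions of

$$\mathbf C^{(1)}\mathbf b=\mathbf A^{(n)}\mathbf q^{(n)},\qquad n=2,\dots,N. \tag{3}$$

## 3 A null vector approach for generalized CCA

Suppose that $\boldsymbol\Gamma^{(N)}$ and all $\mathbf S^{(n)}$ have full column rank.

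*Proof of (2).* Each $\mathbf S^{(n)T}$ is onto, so $\operatorname{range}(\mathbf X^{(n)})=\operatorname{range}(\mathbf A^{(n)})$. In particular, $\operatorname{range}(\mathbf M)\subseteq Y$.

Let $\mathbf z\in Y$, and use the first view to write $\mathbf z=\mathbf M\mathbf a+\mathbf C^{(1)}\mathbf b$. Then $\mathbf C^{(1)}\mathbf b=\mathbf z-\mathbf M\mathbf a$ also lies in $Y$, so (3) holds for some $\mathbf q^{(2)},\dots,\mathbf q^{(N)}$. Since $\boldsymbol\Gamma^{(N)}$ has no nonzero null vector, $\mathbf b=\mathbf 0$ and $\mathbf z=\mathbf M\mathbf a$. Thus $Y=\operatorname{range}(\mathbf M)$.

Finally, the $R$ columns of $-\mathbf M$, padded with zeros, are columns of $\boldsymbol\Gamma^{(N)}$. They are therefore independent, and $\dim Y=R$. ∎

## 4 Identifiability conditions for generalized CCA

The other condition in [7] is expressed through the subspace

$$Z^{(N)}:=\left\{[\mathbf q^{(1)};\dots;\mathbf q^{(N)}]\ :\ \mathbf A^{(1)}\mathbf q^{(1)}=\dots=\mathbf A^{(N)}\mathbf q^{(N)}\right\}.$$

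The vectors with $\mathbf q^{(n)}=[\mathbf a;\mathbf 0]$ for all $n$, where $\mathbf a\in\mathbb C^R$, form an $R$-dimensional subspace of $Z^{(N)}$. If $\dim Z^{(N)}=R$, they are all of $Z^{(N)}$, so an element whose first $R$ entries vanish is zero. By (3), every null vector $\mathbf v$ of $\boldsymbol\Gamma^{(N)}$ gives such an element, namely $[\mathbf 0_R;\mathbf v]$. Hence $\boldsymbol\Gamma^{(N)}$ has full column rank, and Section 3 applies. We have proved both theorems of [7].

**Theorem 4.1** ([7, Theorems 4.1 and 4.2]). *Let the views satisfy (1), and suppose that*

$$\begin{cases}\boldsymbol\Gamma^{(N)}\text{ has full column rank, or }\dim Z^{(N)}=R,\\[2pt] \text{every }\mathbf S^{(n)}\text{ has full column rank.}\end{cases}$$

*Then $\bigcap_{n=1}^N\operatorname{range}(\mathbf X^{(n)})$ equals $\operatorname{range}(\mathbf M)$ and has dimension $R$.*

The proof is valid over any field. In [7, (11)], the space $Z^{(N)}$ is also written with $\mathbf X^{(n)}$ in place of $\mathbf A^{(n)}$. That reading is covered too. Blockwise multiplication by the $\mathbf S^{(n)T}$ maps that space onto ours, so if it has dimension $R$, then $R\le\dim Z^{(N)}\le R$.

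Nothing below is needed for Theorem 4.1.

**The converse.** If $\boldsymbol\Gamma^{(N)}$ has full column rank, then so does every $\mathbf A^{(n)}$, as noted in [7]. For $n\ge2$ this is visible from the columns of $\boldsymbol\Gamma^{(N)}$. For $n=1$, a relation $\mathbf M\mathbf a+\mathbf C^{(1)}\mathbf b=\mathbf 0$ solves (3) with $\mathbf q^{(n)}=[-\mathbf a;\mathbf 0]$, so $\mathbf a$ and $\mathbf b$ vanish.

Conversely, suppose that every $\mathbf A^{(n)}$ has full column rank and that their ranges intersect in $\operatorname{range}(\mathbf M)$. In any solution of (3), the vector $\mathbf C^{(1)}\mathbf b$ lies in all these ranges, hence in $\operatorname{range}(\mathbf M)$. Independence of the columns of $\mathbf A^{(1)}$ gives $\mathbf b=\mathbf 0$, and (3) then gives $\mathbf q^{(n)}=\mathbf 0$. Together with Theorem 4.1 for identity mixing matrices, this proves the following.

**Proposition 4.2.** *The matrix $\boldsymbol\Gamma^{(N)}$ has full column rank if and only if every $\mathbf A^{(n)}$ has full column rank and $\bigcap_n\operatorname{range}(\mathbf A^{(n)})=\operatorname{range}(\mathbf M)$.*

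**Generic factors.** Suppose that $\boldsymbol\Gamma^{(N)}$ and all $\mathbf S^{(n)}$ have full column rank. Counting rows and columns of these matrices and of the $\mathbf A^{(n)}$ gives

$$\begin{cases}R+L_n\le\min(I,K_n),\qquad n=1,\dots,N,\\[2pt] \sum_{n=1}^N L_n\le(N-1)(I-R).\end{cases} \tag{4}$$

These are the inequalities [7, (7) and (19)]. Their generic sufficiency is reduced in [7] to finding one example for each choice of dimensions. One choice is worked out there, and the general statement is supported numerically. Proposition 4.2 supplies all the examples through the standard construction of coordinate subspaces with trivial intersection.

Assume (4) and put $J=I-R$. The integers $J-L_n$ lie between $0$ and $J$, and their sum is at least $J$. We can therefore cover $\{R+1,\dots,I\}$ by subsets $T_n$ of size $J-L_n$, for instance by consecutive cyclic intervals. Take $\mathbf M=[\mathbf e_1,\dots,\mathbf e_R]$, and let the columns of $\mathbf C^{(n)}$ be the $L_n$ vectors $\mathbf e_i$ with $i>R$ and $i\notin T_n$.

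Each $\mathbf A^{(n)}$ has independent columns, and every vector in its range vanishes on $T_n$. These ranges thus intersect in $\operatorname{range}(\mathbf M)$, so $\boldsymbol\Gamma^{(N)}$ has full column rank by Proposition 4.2.

It follows that some maximal minor of $\boldsymbol\Gamma^{(N)}$ is a nonzero polynomial in the entries of the factors. The same holds for each $\mathbf S^{(n)}$, since $R+L_n\le K_n$. A nonzero polynomial vanishes only on a set of Lebesgue measure zero, which gives the following.

**Corollary 4.3.** *If (4) holds, then the hypotheses of Theorem 4.1, and hence (2), hold for almost every choice of $\mathbf M$, $\mathbf C^{(n)}$ and $\mathbf S^{(n)}$. If (4) fails, no choice satisfies those hypotheses.*

## 5 Further discussion and insights

We first compare the proofs. The derivation of [7, Theorem 4.2] has four steps:

1. It normalizes the factors so that every $\mathbf A^{(n)}$ has full column rank, by an argument given in an appendix.
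2. It invokes Tian's formula [8], which expresses $\dim Y$ through the ranks of the views and the rank of a block matrix built from them.
3. It removes the mixing matrices from these ranks.
4. It deletes $R$ dependent columns to reach $\boldsymbol\Gamma^{(N)}$ and counts dimensions.

Section 3 needs no normalization and no second block matrix, and it neither uses nor reproves Tian's formula. Subtracting $\mathbf M\mathbf a$ produces the system (3) at once. It also explains why $\mathbf M$ is absent from the first block column of $\boldsymbol\Gamma^{(N)}$.

The ingredients are classical. The subtraction is the usual proof of Dedekind's modular law, which here reads

$$Y=\operatorname{range}(\mathbf M)+\left(\operatorname{range}(\mathbf C^{(1)})\cap Y\right). \tag{5}$$

Encoding common vectors as null vectors is standard and appears in [7, Section 3]. The closest earlier argument we know is the two-view proof of Lyu and Fu [6, Theorem 4], which uses the injectivity of $[\mathbf M,\mathbf C^{(1)},\mathbf C^{(2)}]$ to force the individual coefficients to vanish. Section 3 can be read as its $N$-view counterpart. In [9], [11], the individual parts are taken orthogonal to the shared part. To reach Theorem 4.1 that way, one would first project the $\mathbf C^{(n)}$ and then translate the hypothesis on $\boldsymbol\Gamma^{(N)}$. Our comparison does not cover the journal version of [7] or the proofs in [10], which we were unable to consult.

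Identity (5) also replaces a step of [7] that is not valid in general. Equation (8) there asserts that $Y=\operatorname{range}(\mathbf M)+\bigcap_n\operatorname{range}(\mathbf C^{(n)})$. Take $I=N=2$, identity mixing matrices, and

$$\mathbf M=\mathbf e_1,\qquad\mathbf C^{(1)}=\mathbf e_2,\qquad\mathbf C^{(2)}=\mathbf e_1+\mathbf e_2.$$

Then $Y=\mathbb C^2$, while the asserted expression is a line. As Theorem 4.1 shows, the two theorems of [7] are unaffected.

Finally, we consider rank-deficient mixing matrices, a case deferred in [7]. Let $\boldsymbol\Gamma^{(N)}$ have full column rank. Since $\operatorname{range}(\mathbf X^{(n)})\subseteq\operatorname{range}(\mathbf A^{(n)})$ always holds, Proposition 4.2 gives $Y\subseteq\operatorname{range}(\mathbf M)$. It remains to decide when the range of each view contains $\operatorname{range}(\mathbf M)$.

Write $\mathbf S^{(n)}=[\mathbf S_M^{(n)},\mathbf S_C^{(n)}]$, where the first block has $R$ columns. Because $\mathbf A^{(n)}$ is injective, $\mathbf X^{(n)}\mathbf p=\mathbf M\mathbf a$ holds exactly when $\mathbf S_M^{(n)T}\mathbf p=\mathbf a$ and $\mathbf S_C^{(n)T}\mathbf p=\mathbf 0$. The attainable vectors $\mathbf a$ thus form the image of $\ker(\mathbf S_C^{(n)T})$ under $\mathbf S_M^{(n)T}$. This image has dimension

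$$\dim\ker(\mathbf S_C^{(n)T})-\dim\ker(\mathbf S^{(n)T})=\operatorname{rank}(\mathbf S^{(n)})-\operatorname{rank}(\mathbf S_C^{(n)}).$$

Every $\mathbf a$ is attainable precisely when this number is $R$, which proves the following.

**Corollary 5.1.** *Let the views satisfy (1) with arbitrary mixing matrices, and let $\boldsymbol\Gamma^{(N)}$ have full column rank. Then (2) holds if and only if*

$$\operatorname{rank}(\mathbf S^{(n)})=R+\operatorname{rank}(\mathbf S_C^{(n)}),\qquad n=1,\dots,N.$$

## 6 Conclusion

We proved the GCCA identifiability theorems of [7] by subtracting the shared part of a common vector and reading the remainder as a null vector of $\boldsymbol\Gamma^{(N)}$. The same system of equations shows that the rank condition is exact, that the natural dimension count is generically sufficient, and how far the assumption on the mixing matrices can be relaxed.

## References

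[1] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, pp. 321–377, 1936.

[2] J. R. Kettenring, "Canonical analysis of several sets of variables," *Biometrika*, vol. 58, pp. 433–451, 1971.

[3] D. R. Hardoon, S. Szedmak, and J. Shawe-Taylor, "Canonical correlation analysis: An overview with application to learning methods," *Neural Computation*, vol. 16, pp. 2639–2664, 2004.

[4] M. S. Ibrahim and N. D. Sidiropoulos, "Reliable detection of unknown cell-edge users via canonical correlation analysis," arXiv:2003.02255, 2020.

[5] M. S. Ibrahim, A. S. Zamzam, A. Konar, and N. D. Sidiropoulos, "Cell-edge detection via selective cooperation and generalized canonical correlation," arXiv:2004.05522, 2020.

[6] Q. Lyu and X. Fu, "Nonlinear multiview analysis: Identifiability and neural network-assisted implementation," arXiv:1909.09177, 2019, supplementary materials.

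[7] M. Sørensen, C. I. Kanatsoulis, and N. D. Sidiropoulos, "Generalized canonical correlation analysis: A subspace intersection approach," arXiv:2003.11205, March 2020. Journal version: *IEEE Trans. Signal Process.*, vol. 69, 2021.

[8] Y. Tian, "The dimension of intersection of $k$ subspaces," *Missouri J. Math. Sci.*, vol. 14, no. 2, pp. 92–95, 2002.

[9] P. A. Karakasis and N. D. Sidiropoulos, "Subspace clustering of subspaces: Unifying canonical correlation analysis and subspace clustering," arXiv:2509.18653, 2025.

[10] P. A. Karakasis and W. Saad, "From common information to canonical correlation analysis and beyond: Bridging information theory, signal processing, and machine learning," arXiv:2610.28978, 2026.

[11] Q. Feng, M. Jiang, J. Hannig, and J. S. Marron, "Angle-based joint and individual variation explained," arXiv:1704.02060, 2017.
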